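\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\move}[1]{\stackrel{#1}{\longrightarrow}}

\title{Blocking a transition in a live and bounded Free Choice net:\\ a proof by round robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $b$ be a non-conflicting transition of a connected, live and bounded Free Choice net. Gaujal, Haar and Mairesse proved that exactly one reachable marking enables $b$ and nothing else, and that every reachable marking leads to it by a firing sequence avoiding $b$. We give a short proof of this theorem directly from the definitions. Resolving the conflicts in round robin produces such a marking, and also a T-invariant with prescribed ratios at the conflicts. Uniqueness follows by comparing this invariant with a solution of the marking equation. No decomposition of the net is needed, and the same proof covers every cluster of a connected, live and bounded Extended Free Choice net.
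\end{abstract}

\section{Introduction}

This paper gives a proof in two steps of the \emph{blocking theorem} of Gaujal, Haar and Mairesse \cite[Theorem 3.1]{GHM}. The theorem concerns a non-conflicting transition $b$ in a connected, live and bounded Free Choice net. It says that there is only one reachable marking in which $b$ alone is enabled, and that the net can always be driven to this \emph{blocking marking} without firing $b$.

\medskip

In the first step, we give each transition $t$ a positive integer weight $x_t$. We run the net so that conflicting transitions take turns according to their weights, and we fire $b$ only as a last resort. The run comes back to an earlier state, and the resulting cycle contains every transition. Since $b$ fires, a blocking marking has been visited. Counting the firings along the cycle gives a positive T-invariant $z$ which is proportional to $x$ within each conflict.

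\medskip

In the second step, we take two blocking markings $M$ and $M'$, and we choose the weights so that $M'-M=Nx$, where $N$ is the incidence matrix. Liveness from $M$ forces the ratio $x_t/z_t$ to be largest at $b$. Liveness from $M'$ forces it to be smallest at $b$. So $x$ is a multiple of $z$, and $M=M'$.

\medskip

Let us place this argument among the earlier ones. The case of live and safe marked graphs goes back to Genrich and Thiagarajan \cite{GeTh}. The proof in \cite{GHM} is an induction on a covering of the net by T-components. It relies on the coverability theorem, on the activation of T-components, and on several results about CP-subnets (see \cite{DeEs} for these notions), and it adds a calculus of reverse firings. Wehler \cite{We10} gave a simplified proof, which still rests on the theory of CP-subnets, and a proof is also sketched by Best and Wimmel \cite{BeWi}. For these two works we rely on the accounts in \cite[Section 9]{We21} and \cite[Section 2.4]{Aa}. The underlying structure theory has recently been given new proofs by Jan\v{c}ar, Best, Devillers and O\v{s}\v{t}\'adal \cite{JBDO}.

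The proof below dispenses with that theory. It uses no components, no CP-subnets, and no induction on the net, and it invokes neither Commoner's theorem nor the rank theorem. In fact it quotes no result at all. It consists of Lemma~\ref{le-support} and Section~\ref{sse-proof}. Conflicting transitions and Extended Free Choice nets, which are handled in \cite{GHM} by transforming the net, need no separate treatment.

\medskip

Taken one at a time, the tools are familiar. T-invariants with prescribed ratios at the conflicts are the visit ratios of Campos, Chiola and Silva \cite{CCS}. Serving a conflict in cyclic order is a device from the literature on the rank theorem, see \cite{DeEs,TeSi}, and periodic routings are studied in \cite{BGM}. An invariant of this kind also appears in \cite[Section 5.3]{GHM} as the vector of throughputs, but there it is a consequence of the blocking theorem. Looking at the extreme ratios of two positive vectors is the usual uniqueness argument of Perron--Frobenius theory. What we believe to be new is the idea of taking a solution of the marking equation as the weights of the round robin, and the proof of the blocking theorem that results.

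\section{Preliminaries on Petri Nets}

\subsection{Basic definitions}

We mostly keep the notation of \cite{GHM}, and we write $\N^*=\{1,2,\dots\}$. A \emph{Petri net} $\cN=(\cP,\cT,\cF,M_0)$, also written $(\cN,M_0)$, has finite, non-empty and disjoint sets $\cP$ of \emph{places} and $\cT$ of \emph{transitions}, a set of arcs $\cF\subset(\cP\times\cT)\cup(\cT\times\cP)$, and an \emph{initial marking} $M_0\in\N^{\cP}$. The sets of predecessors and of successors of a node $v$ are $\pre{v}$ and $v^\bullet$; they may intersect. As in \cite{GHM}, \emph{all nets are connected}, the orientation of the arcs being ignored. The \emph{incidence matrix} $N$ acts on a vector $y\in\Q^{\cT}$ by
\begin{equation}\label{eq-inc}
(Ny)_p=\sum_{t\in\pre{p}}y_t-\sum_{t\in p^\bullet}y_t\,,\qquad p\in\cP\,.
\end{equation}
A \emph{T-invariant} is a vector $z\in\N^{\cT}$ with $Nz=0$.

\medskip

A marking $M\in\N^{\cP}$ \emph{enables} a transition $t$ if $M_p>0$ for every $p\in\pre{t}$. In that case $t$ may \emph{fire}, which takes one token from each place of $\pre{t}$ and puts one in each place of $t^\bullet$. A word $\sigma$ over $\cT$ is a \emph{firing sequence} from $M$ if its letters can fire one after the other, starting at $M$. If it ends at $M'$, we write $M\move{\sigma}M'$. We then have the \emph{marking equation}
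\begin{equation}\label{eq-mark}
M'=M+N\vec{\sigma}\,,
\end{equation}
where $\vec{\sigma}_t$ is the number of occurrences of $t$ in $\sigma$. The set of all markings $M'$ obtained from $M$ in this way is $R(M)$, and the elements of $R(M_0)$ are called \emph{reachable}. The net is \emph{bounded} if $R(M_0)$ is finite. It is \emph{live} if, for every reachable $M$, every transition occurs in some firing sequence from $M$.

\medskip

A Petri net is
\begin{itemize}
\item a \emph{Free Choice net} (FCN) if $p^\bullet=\{t\}$ or $\pre{t}=\{p\}$ for each arc from a place $p$ to a transition $t$;
\item an \emph{Extended Free Choice net} (EFCN) if two transitions with a common input place always have the same input places.
\end{itemize}
Every FCN is an EFCN. In an EFCN, the \emph{cluster} $[t]$ consists of $t$ and of the transitions that share an input place with $t$. (It is customary to include these places in the cluster, but we have no use for them.) The clusters partition $\cT$, and the definition gives at once:
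\begin{itemize}
\item[(C1)] if $p\in\pre{t}$, then $p^\bullet=[t]$;
\item[(C2)] a marking which enables $t$ enables all of $[t]$; we then call the cluster \emph{enabled}.
\end{itemize}

\subsection{Additional background}

We need one form of the classical fact that live and bounded nets are strongly connected \cite[Theorem 2.25]{DeEs}. The erasing argument in its proof is standard, see for instance \cite[Section 2.1]{JBDO}.

\begin{lemma}\label{le-support}
In a connected, live and bounded EFCN, let $z\neq 0$ be a T-invariant whose support $U=\{t : z_t>0\}$ is a union of clusters. Then $U=\cT$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of places adjacent to a transition of $U$. For $p\in Q$ and $y=z$, the two sums in \eqref{eq-inc} are equal and one of them is positive. So $p^\bullet$ meets $U$, and $p^\bullet\subset U$ by (C1). Thus the transitions outside $U$ have all their input places outside $Q$, where the transitions of $U$ have no effect. Erasing the letters of $U$ from a firing sequence therefore leaves a firing sequence, and this sequence takes no token from $Q$.

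Suppose that $U\neq\cT$. By connectedness, some $t\notin U$ is adjacent to some $p\in Q$, and necessarily $p\in t^\bullet$. By liveness, there are firing sequences from $M_0$ with arbitrarily many occurrences of $t$. Once the letters of $U$ are erased, they leave arbitrarily many tokens in $p$. This contradicts boundedness.
\end{proof}

\section{Blocking a Transition in a Free Choice net}

\subsection{Statement of the main result}

A transition $b$ is \emph{non-conflicting} if $p^\bullet=\{b\}$ for all $p\in\pre{b}$. In an EFCN, this means that $[b]=\{b\}$. Here is the theorem of Gaujal, Haar and Mairesse.

\begin{theorem}[Blocking one transition, \cite{GHM}]\label{th-one}
Consider a connected, live and bounded FCN and a non-conflicting transition $b$. Exactly one reachable marking $M_b$ has $\{b\}$ as its set of enabled transitions. For every reachable marking $M$, there is a firing sequence $\sigma$ with $M\move{\sigma}M_b$ in which $b$ does not occur.
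\end{theorem}

It is the case $B=\{b\}$ of the next statement, which is the one we prove. For an FCN, that statement is \cite[Corollary 3.1]{GHM}.

\begin{theorem}[Blocking one cluster]\label{th-cluster}
Consider a connected, live and bounded EFCN and a cluster $B$. Exactly one reachable marking $M_B$ has $B$ as its set of enabled transitions. For every reachable marking $M$, there is a firing sequence $\sigma$ with $M\move{\sigma}M_B$ in which no transition of $B$ occurs.
\end{theorem}

The marking $M_B$ is the \emph{blocking marking} of $B$.

\begin{example}
Take the places $p_1,\dots,p_5$, the initial marking $(2,1,0,0,0)$, and five transitions with the following inputs and outputs:
\[
a: p_1\to p_3,\quad b: p_3,p_4\to p_1,p_2,\quad c: p_1\to p_5,\quad d: p_5\to p_1,\quad f: p_2\to p_4\,.
\]
This is a live and bounded FCN. Its four blocking markings are
\[
\begin{array}{ll}
M_{\{a,c\}}=(2,0,0,1,0), & M_b=(0,0,2,1,0),\\[2pt]
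M_d=(0,0,0,1,2), & M_f=(0,1,2,0,0).
\end{array}
\]
The run $cdcd\cdots$ avoids $b$ and never reaches $M_b$. So it is not enough to withhold $b$: the conflicts must also be resolved suitably.
\end{example}

\subsection{Proof of the main result}\label{sse-proof}

Fix a connected, live and bounded EFCN $(\cN,M_0)$ and a cluster $B$. Both parts of the next lemma come from a single run of the net.

\begin{lemma}[Round robin]\label{le-round}
Let $M\in R(M_0)$ and $x\in(\N^*)^{\cT}$.
\begin{enumerate}
\item Some firing sequence from $M$ avoids $B$ and ends at a marking whose set of enabled transitions is $B$.
\item There is a T-invariant $z\in(\N^*)^{\cT}$ such that $t\mapsto x_t/z_t$ is constant on each cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
Equip each cluster $C$ with a cyclic list in which each $t\in C$ appears exactly $x_t$ times, and with a pointer to one position of the list. Starting from $M$, repeat the following step.
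\begin{quote}
Choose an enabled cluster, taking $B$ only if no other cluster is enabled. Fire the transition shown by its pointer, and advance this pointer by one position.
\end{quote}
By liveness and (C2), the step is always possible. By boundedness, the marking and the pointers have finitely many joint values, so some value occurs at two different times. Let $z_t$ be the number of firings of $t$ between these times. Then $z\neq 0$, and $Nz=0$ by \eqref{eq-mark}. In the same interval, the pointer of each cluster $C$ makes a whole number $k_C\geq 0$ of turns, so $z_t=k_C\,x_t$ for $t\in C$. The support of $z$ is thus a union of clusters, and it equals $\cT$ by Lemma~\ref{le-support}. This proves part 2.

In particular, $B$ is chosen at some step. The firings that precede the first such step form the sequence required in part 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-cluster}]
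In view of part 1 of Lemma~\ref{le-round}, only uniqueness remains. Let $M_0\move{\sigma}M$ and $M_0\move{\sigma'}M'$, where both $M$ and $M'$ have $B$ as their set of enabled transitions. By \eqref{eq-mark}, we have $M'-M=N(\vec{\sigma}'-\vec{\sigma})$. Part 2 of the lemma, used with weights $(1,\dots,1)$, provides a T-invariant whose coordinates are all positive. Adding a large multiple of it to $\vec{\sigma}'-\vec{\sigma}$, we obtain
\[
M'-M=Nx \quad\mbox{with}\quad x\in(\N^*)^{\cT}.
\]
Let $z$ be given by part 2 of the lemma for this $x$, and set $r_t=x_t/z_t$.

Consider a transition $a$ and a place $p\in\pre{a}$. We have $M'-M=N(x-r_az)$. The vector $x-r_az$ has coordinates $(r_t-r_a)z_t$, so it vanishes on $[a]$, which is $p^\bullet$ by (C1). Hence \eqref{eq-inc} gives
\begin{equation}\label{eq-key}
M'_p-M_p=\sum_{t\in\pre{p}}(r_t-r_a)\,z_t\,.
\end{equation}

\emph{The maximum of $r$ is attained in $B$.} By liveness, some firing sequence from $M$ contains a transition at which $r$ is maximal. Let $a$ be the first such transition in the sequence. Suppose that $M_p=0$ for some $p\in\pre{a}$. Then some $t\in\pre{p}$ fires before $a$, and so $r_t<r_a$. The sum in \eqref{eq-key} has a negative term and no positive term, whence $M'_p<0$, which is absurd. Therefore $M$ enables $a$, that is, $a\in B$.

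\emph{The minimum of $r$ is attained in $B$.} In the same way, take a firing sequence from $M'$ containing a transition at which $r$ is minimal, and let $a$ now be the first such transition. Suppose that $M'_p=0$ for some $p\in\pre{a}$. Then some $t\in\pre{p}$ fires before $a$, and so $r_t>r_a$. The sum in \eqref{eq-key} is positive, whence $M_p<0$, which is absurd. Therefore $M'$ enables $a$, and $a\in B$.

Since $r$ is constant on $B$, its maximum and its minimum coincide. So $x$ is a multiple of $z$, and $M'-M=Nx=0$.
\end{proof}

The results of \cite{GHM} on routed nets and on throughputs use only the statement of Theorem~\ref{th-one}. The proof above can thus serve as their starting point, and we do not revisit them here.

\section{An Extension}

A blocking marking is reachable from every reachable marking. So Section~\ref{sse-proof} also proves the known fact that a live and bounded EFCN has a home state, see \cite[Chapter 8]{DeEs}. The argument shows in addition how the blocking markings depend on the initial marking. The equivalence of conditions 1 and 3 below is known from the reachability theory of Desel and Esparza \cite[Chapter 9]{DeEs}.

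\begin{proposition}
Let $(\cN,M_0)$ and $(\cN,M_0')$ be two live and bounded EFCN with the same connected graph. The following conditions are equivalent:
\begin{enumerate}
\item $M_0'-M_0=Ny$ for some $y\in\Q^{\cT}$;
\item each cluster has the same blocking marking in the two nets;
\item $R(M_0)\cap R(M_0')\neq\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition 2 implies condition 3, which implies condition 1 by \eqref{eq-mark}. Assume condition 1, and let $M$ and $M'$ be the blocking markings of a cluster $B$ in the two nets. By \eqref{eq-mark}, the difference $M'-M$ is the image under $N$ of a rational vector. Clearing denominators and adding a large positive T-invariant, we get $q(M'-M)=Nx$ with $q\in\N^*$ and $x\in(\N^*)^{\cT}$. Apply part 2 of Lemma~\ref{le-round} to $x$ in $(\cN,M_0)$, and set $r_t=x_t/z_t$. Then \eqref{eq-key} holds with its left-hand side multiplied by $q$. The rest of the proof of Theorem~\ref{th-cluster} uses only the sign of that side, liveness from $M$ and from $M'$, and the fact that both markings enable exactly $B$. It again gives $Nx=0$, so $M=M'$.
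\end{proof}

\end{document}
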